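# Networks with unicyclic components: a sharp threshold for facets and cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Ameur, Hadji and Ouorou studied the polytope of spanning subgraphs whose components are unicyclic and have no cycle of length at most $p$. We determine how far their polyhedral study can be taken when $p$ is fixed. For $p=3$ and every graph, we give a complete linear description with coefficients $0,1,2$, and one round of Chvátal–Gomory cuts turns their formulation into the polytope. For $p\ge4$ and the complete graph on $n\ge p+5$ vertices, some facet needs coefficients exponential in $n-p$. At least $(n-p)/36-1$ rounds are then required, even after all their inequalities are added. For fixed $p$, both bounds have the right order: on every graph, coefficients of size $2^{O(n)}$ and $O(n)$ rounds suffice.

Keywords: *Network Design, polyhedra, bicircular matroid, Chvátal–Gomory rank*

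## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices and let $p\ge2$. A cycle is *long* if it has at least $p+1$ edges. A *solution* is a spanning subgraph in which each component has exactly one cycle, and this cycle is long. We study the convex hull $P(G,p)$ of the incidence vectors of solutions.

This polytope was introduced by Ben-Ameur, Hadji and Ouorou [2] (see also [3, 4]) for the design of survivable networks. They found several families of facets, all with coefficients between $-2$ and $2$, and built a cutting plane algorithm on them. We ask whether their list can be completed for small $p$, and how many rounds of general cuts are needed to reach the polytope.

If $p=2$, the solutions are the bases of the bicircular matroid, and the formulation of [2] is exact. If the girth condition is replaced by the requirement that given vertices lie on cycles, an exact extended formulation is also known [1].

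If $p=n-1$, we obtain the traveling salesman polytope. Its subtour relaxation has unbounded Chvátal–Gomory rank [7], and its asymmetric version has every 0/1 polytope as a face for large $n$ [6]. These results give no bound for fixed $p$.

If all degrees must equal two and $p=3$, we obtain triangle-free 2-factors. The corresponding 2-matching polytope of a subcubic graph was described in [9], with coefficients $0,1,2$.

For general polytopes in $[0,1]^d$, Eisenbrand and Schulz [8] bound the rank by $O(d^2\log d)$. Rothvoß and Sanità [11] use vectors with large entries to construct polytopes of rank $\Omega(d^2)$. Benchetrit et al. [5] show that facets with large coefficients yield large rank for a suitably chosen relaxation. In our setting, both the polytope and its relaxation are prescribed.

We prove that the behavior changes between $p=3$ and $p=4$.

- For $p=3$, one new family of inequalities completes the description for every graph, and one round of cuts suffices (Propositions 3.3 and 3.4).
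- For $p\ge4$ and $n\ge p+5$, some facet of $P(K_n,p)$ has, in every integer representation, two coefficients differing by at least $2^{\lfloor(n-p-1)/4\rfloor}-1$ (Proposition 3.8). At least $(n-p)/36-1$ rounds are needed, even when starting from all valid inequalities with coefficients in $\{0,\pm1,\pm2\}$ (Proposition 4.2).
- For fixed $p$ and every graph, coefficients of size $2^{O(n)}$ and $O(n)$ rounds suffice (Propositions 3.10 and 4.4).

Thus, for each fixed $p\ge4$, the number of rounds on $K_n$ is $\Theta(n)$, although the dimension is quadratic in $n$. We know of no earlier complete description for $p=3$, and of no earlier unbounded lower bound on the coefficients or the rank for fixed $p$.

Section 2 fixes the notation and recalls the formulation. Facets are studied in Section 3, and rounds of cuts in Section 4.

## 2 Notation and Formulation

We assume that $G$ has a solution, and we identify edge sets with their incidence vectors. For $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$. For disjoint vertex sets $A$ and $B$, $x(A)$ is the sum over the edges inside $A$, and $x(A,B)$ is the sum over the edges between $A$ and $B$. The cut of $A$ is $\delta(A)$. The *support* of a vector is the graph formed by the edges on which it is nonzero.

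The formulation of [2] has a variable $y_{ie}$ for each end $i$ of each edge $e$:

$$x_e=y_{ie}+y_{je}\le1\quad(e=ij\in E),\qquad \sum_{e\ni i}y_{ie}=1\quad(i\in V),\qquad y\ge0,\tag{1}$$

$$x(A)\le|A|-1\qquad(A\subseteq V,\ 2\le|A|\le p).\tag{2}$$

Let $L$ be the polytope defined by (1) and (2). Its integer points are the solutions, oriented so that one edge leaves each vertex. Its projection on $x$ lies in the polytope $R$ defined by (2) and

$$x\ge0,\qquad x(E)=n,\qquad x(A)\le|A|\quad(A\subseteq V).\tag{3}$$

The integer points of $R$ are exactly the solutions.

The other valid inequalities of [2] are, for disjoint $A,B\subseteq V$,

$$2x(A)+x(A,B)\le2|A|+|B|-2\qquad(1\le|A|\le p-1),\tag{4}$$

$$\sum_{v\in A}\bigl(2-x(\delta(v))\bigr)+\sum_{v\in B}\bigl(x(\delta(v)\setminus\delta(A))-2\bigr)\le n-p-1.\tag{5}$$

We also use the fact that $P(K_n,p)$ has dimension $|E|-1$ when $p\le n-2$ [2, Proposition 3.3].

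The *Chvátal–Gomory closure* $Z'$ of a rational polytope $Z$ is defined by the inequalities $c\cdot w\le\lfloor\max_{z\in Z}c\cdot z\rfloor$, for all integer vectors $c$. It is a rational polytope containing the integer points of $Z$, and

$$\Phi'=\Phi\cap Z'\quad\text{for every face }\Phi\text{ of }Z\tag{6}$$

(see [12, Section 23.1]). We write $Z^{(t)}$ for the result of $t$ such rounds.

Let $\rho(G,p)$ be the least $t$ such that $L^{(t)}$ projects onto $P(G,p)$. By induction, the projection of $L^{(t)}$ lies in $R^{(t)}$. Upper bounds on $\rho$ may therefore be proved for $R$.

For $M\ge1$, let $L_M\subseteq L$ be defined by all inequalities in $(x,y)$ that hold for the integer points of $L$ and have integer coefficients of absolute value at most $M$. Define $\rho_M(G,p)$ in the same way as $\rho(G,p)$, starting from $L_M$. Then $\rho_M\le\rho$. Notice that $L_2$ satisfies (4) and (5).

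## 3 A study of the facets

A *partial solution* is an edge set in which every component has at most one cycle and all cycles are long. The convex hull $Q$ of the partial solutions is full-dimensional and down-monotone. The polytope $P(G,p)$ is its face $x(E)=n$.

For $s\in\mathbb R^E_{\ge0}$, let $\mu(s)$ be the maximum weight of a forest. We call $s$ *tame* if $s\cdot x\le\mu(s)$ is valid for $Q$.

**Proposition 3.1** *Every facet of $Q$ is defined by $x_e\ge0$, by an inequality $x(F)\le|V(F)|$ with $F\subseteq E$, or by $s\cdot x\le\mu(s)$, where $s$ is tame and has connected support.*

*Proof.* A facet other than $x_e\ge0$ is defined by an inequality $s\cdot x\le s_0$ with $s\ge0$. Its support $(S,F)$ is connected, because the maximum over $Q$ is additive over the components of the support.

If every tight partial solution has $|S|$ edges in $F$, the facet is $x(F)\le|S|$. Otherwise, there is a tight $H\subseteq F$ such that $(S,H)$ has a tree component. This component spans $S$, since an edge of $F$ leaving it could be added to $H$. Hence $H$ is a tree and $s_0=\mu(s)$. ∎

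Let $T$ be a tree of $G$ with vertex set $S$, and let $N$ be a set of other edges inside $S$. For $e\in N$, let $T_e$ be the path of $T$ joining the ends of $e$. The pair $(T,N)$ is *short* if none of the cycles $T_e+e$ is long.

An *exchange of order* $q\ge2$ is a pair $Y\subseteq N$, $D\subseteq T$ with $|Y|=|D|+1=q$, such that $T-D+Y$ is connected on $S$ and its unique cycle is long and contains $Y$. The edges of $Y$ then link the $q$ components of $T-D$ cyclically.

Let $\mathcal C(T,N)$ be the cone of nonnegative vectors $s$ that vanish outside $T\cup N$ and satisfy

$$s_e\le s_f\quad(e\in N,\ f\in T_e),\tag{7}$$

$$s(Y)\le s(D)\quad\text{for every exchange of order at most }2p-2.\tag{8}$$

**Proposition 3.2**

*(i) Let $s$ be tame with connected support $T\cup N$, where $T$ is a maximum weight spanning tree of the support. Then $(T,N)$ is short and $s\in\mathcal C(T,N)$.*

*(ii) If $(T,N)$ is short, then every $s\in\mathcal C(T,N)$ is tame, and $\mu(s)=s(T)$.*

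*Proof.* (i) For $e\in N$, the set $T+e$ is heavier than $T$, so it is not a partial solution. Condition (7) follows from the optimality of $T$. Condition (8) holds because $T-D+Y$ is a partial solution.

(ii) By (7), $T$ is a maximum weight spanning tree of $\Gamma=(S,T\cup N)$. We first bound the weight of the connected spanning subgraphs of $\Gamma$ that have exactly one cycle, this cycle being long. If any exist, choose a heaviest one $H$, with as many edges of $T$ as possible. Put $Y=H\setminus T$ and $D=T\setminus H$.

A bridge $e\in Y$ could be replaced by an edge of $T_e$, contradicting the choice of $H$. So $Y$ lies on the cycle. Since $(T,N)$ is short, $|Y|\ge2$, and $(Y,D)$ is an exchange.

Suppose that $|Y|\ge2p-1$, and take $f\in D$. The two components of $T-D$ joined by $f$ divide the cyclic arrangement into two arcs. One arc has at least $p$ edges of $Y$. The other contains an edge $e\in Y$ joining the two sides of $T-f$, so $s_e\le s_f$. Then $H-e+f$ is connected and has a long cycle, again contradicting the choice of $H$. Hence (8) applies and gives $s(H)\le s(T)$.

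For nonempty $X\subseteq S$, let $\operatorname{loss}(X)$ be $s(T)$ minus the maximum weight of a forest of $\Gamma/X$. The greedy algorithm gives

$$\operatorname{loss}(X)=\int_0^\infty\bigl(|X|-k_\theta(X)\bigr)\,d\theta,$$

where $k_\theta(X)$ counts the components of $(S,\{e:s_e\ge\theta\})$ that meet $X$. Thus loss is superadditive on disjoint sets. What we have just proved implies $s(C)\le\operatorname{loss}(V(C))$ for every long cycle $C$ of $\Gamma$.

Finally, let $H\subseteq T\cup N$ be a partial solution with cycles $C_1,\dots,C_b$, where $b\ge1$. Put $X=\bigcup_iV(C_i)$. The other edges of $H$ form a forest of $\Gamma/X$. Therefore

$$s(H)\le\sum_is(C_i)+s(T)-\operatorname{loss}(X)\le s(T).\qquad∎$$

### The case $p=3$

Let $F$ be a tree of $G$ with vertex set $A$, where $|A|\ge2$. Let $F^+$ be the set of edges of $G$ whose ends are at distance two in $F$. Take $B\subseteq V\setminus A$, and assign to each $b\in B$ an edge of $F$ whose two ends are adjacent to $b$. Let $W$ consist of the $2|B|$ edges joining each $b$ to the ends of its assigned edge. The corresponding *tree inequality* is

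$$2x(F)+x(F^+)+x(W)\le2|A|+|B|-2.\tag{9}$$

When $F$ is a single edge, this is an inequality of type (4).

**Proposition 3.3** *For $p=3$, inequality (9) holds on $R'$. In particular, it is valid for $P(G,3)$.*

*Proof.* Put

$$u=\sum_{f\in F}(1-x_f),\qquad g=x(F)+x(F^+)+x(W)-(|A|+|B|-1).$$

Then (9) reads $g-u\le0$. On $R$ we have $u\ge0$, and (3) gives $g\le1$.

Applying (2) to triangles gives $x_e\le u$ for each $e\in F^+$. It also shows that the two edges of $W$ at each $b\in B$ have total value at most $1+u$. Hence $g\le\Delta u$, where $\Delta=|F^+|+|B|+1$. It follows that $g-u\le g(1-1/\Delta)<1$ on $R$. Rounding gives (9). ∎

**Proposition 3.4** *For every graph $G$, the polytope $P(G,3)$ is described by (2), (3) and (9). Consequently, $\rho(G,3)\le1$.*

*Proof.* Let $x$ satisfy this system. By Proposition 3.1, it suffices to prove $s\cdot x\le s(T)$ for $s,T,N$ as in Proposition 3.2(i).

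Each $e\in N$ closes a triangle with $T$. If the triangles of distinct $e,e'\in N$ share an edge $f$, then $T-f+e+e'$ has a cycle of length four. Thus

$$s_e+s_{e'}\le s_f.\tag{10}$$

Fix $\theta>0$, and consider an auxiliary graph whose nodes are the edges of $T$. Each $e\in N$ with $s_e\ge\theta$ gives a link between the two edges of $T_e$. Let $d_\theta(f)$ be the degree of the node $f$. We claim that

$$\sum_{e\in N:\,s_e\ge\theta}x_e\le\sum_{f\in T}\min\{2,d_\theta(f)\}\,(1-x_f).\tag{11}$$

We prove this for each component of the auxiliary graph. An isolated node contributes nothing. For a component with one link, the claim is (2) for a triangle.

In any other component, the nodes of degree at least two induce a connected graph, so they form a subtree $F$ of $T$. The links between them belong to $F^+$. Each remaining node $f'$ has just one link, say $e$, which joins it to some $f\in F$. Since $T$ is acyclic, $f'$ has an end $b$ outside $V(F)$, and different nodes $f'$ give different vertices $b$. The edges $f'$ and $e$ join $b$ to the two ends of $f$. Inequality (9) for these data, together with $x\ge0$, proves the claim.

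Now integrate (11) over $\theta$. The coefficient of $1-x_f$ becomes the sum of the two largest values $s_e$ with $f\in T_e$, missing values being zero. By (7) and (10), this sum is at most $s_f$. Hence $\sum_{e\in N}s_ex_e\le\sum_{f\in T}s_f(1-x_f)$, as required. ∎

**Proposition 3.5** *Let $n\ge5$, and let $F$ be a spanning tree of $K_n$ whose non-leaf vertices have degree at least four. Then (9), with $B=\emptyset$, defines a facet of $P(K_n,3)$. Different trees give different facets.*

*Proof.* Let $c\cdot x=c_0$ hold on the face. After adding a multiple of $x(E)=n$, we may assume that $c_0=c(F)$. The tight solutions $F+e$ give $c_e=0$ for $e\notin F\cup F^+$.

The tight solutions $F-f+e+e'$ give $c_e+c_{e'}=c_f$ whenever distinct $e,e'\in F^+$ have $f$ in their triangles. There are at least three such edges for each $f$, so each has value $c_f/2$. Adjacent edges of $F$ lie in a common triangle. Hence $c$ is proportional to the coefficient vector of (9), and the face is a facet. The tree $F$ is the set of edges with the largest coefficient. ∎

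Prüfer codes give at least $\lfloor(n-2)/3\rfloor!$ such trees. The families (2)–(5) have only $2^{O(n)}$ members, so they are incomplete for large $n$.

### The case $p\ge4$

An *addition chain* is a sequence $1=a_0<a_1<\dots<a_k$ in which each $a_i$, for $i\ge1$, equals $a_j+a_{j'}$ for some indices $j=j(i)$ and $j'=j'(i)$ smaller than $i$. The two indices may coincide. Fix such a chain with $k\ge1$, and let $G=K_n$ with $n\ge p+4k+1$.

Choose a path $\Pi$ with $p-3$ edges and ends $r,r'$. Outside $\Pi$, choose two vertices $z,o$ and a further set $U$ of $4k+1$ vertices, named

$$\alpha_i\ (0\le i\le k),\qquad \omega_i\ (0\le i<k),\qquad \beta_i,\gamma_i\ (1\le i\le k).$$

Let $T$ consist of $\Pi$ and the edges joining $r$ to all vertices outside $\Pi$. We assign two numbers to the following leaves of $T$.

| $v$ | $\alpha_i$ | $\omega_i$ | $\beta_i$ | $\gamma_i$ | $z$ | $o,\ r'$ |
|---|---|---|---|---|---|---|
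| $h_v$ | $a_i$ | $0$ | $a_{j(i)}$ | $a_{j'(i)}$ | $0$ | $a_k$ |
| $t_v$ | $a_i$ | $a_i$ | $a_i$ | $a_i$ | $a_k$ | $a_k$ |

Put $s_{rv}=h_v+t_v$ for $v\in U\cup\{z,o\}$, and $s_f=2a_k$ for $f\in\Pi$. The set $N$ consists of the following edges:

- $vo$ and $vr'$, of weight $t_v$, for $v\in U\cup\{z\}$;
- $vz$, of weight $h_v$, for $v\in U$;
- $\omega_i\alpha_i$, of weight $a_i$, for $0\le i<k$;
- $\omega_j\beta_i$, $\omega_{j'}\gamma_i$, $\beta_i\gamma_i$ and $\beta_i\alpha_i$, of weights $a_j$, $a_{j'}$, $a_i$ and $a_i$, for $1\le i\le k$.

All other weights are zero. By inspection,

$$s_{uv}\le\min\{t_u,\ t_v,\ h_u+h_v\}\qquad(uv\in N).\tag{12}$$

**Proposition 3.6** *The inequality $s\cdot x\le s(T)$ is valid for $P(K_n,p)$.*

*Proof.* Each edge of $N$ closes a cycle of length $3$ or $p-1$ with $T$, so $(T,N)$ is short. Condition (7) follows from (12). By Proposition 3.2(ii), it remains to check (8).

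Consider an exchange of order $q$. A component of $T-D$ not containing $r$ contains only one vertex incident with $N$. Therefore $Y$ is a walk $u_0u_1\cdots u_q$, and

$$s(D)=\sum_{i=1}^{q-1}(h_{u_i}+t_{u_i}).$$

If $q\ge3$, bound the weight of the first edge by $t_{u_1}$, that of the second by $h_{u_1}+h_{u_2}$, and that of each later edge $u_iu_{i+1}$ by $t_{u_i}$. This gives $s(Y)\le s(D)$.

If $q=2$ and $u_1\ne r'$, the cycle has length $4$ or $p$, so it is not long. Hence $u_1=r'$, and $s(Y)\le2a_k=s(D)$. ∎

For distinct vertices $u,v\in U\cup\{z\}$ and $w\in U\cup\{z,o\}$, put

$$H(u,v,w)=T-ru-rv+r'u+uv+vw.$$

This is a solution. Its cycle passes through $r$ and has length $p+1$, and every other vertex is pendant at $r$. Moreover,

$$s(H(u,v,w))-s(T)=(s_{uv}-h_u-h_v)+(s_{vw}-t_v).$$

Call an edge $uv\in N$ inside $U\cup\{z\}$ *additive* if $s_{uv}=h_u+h_v$. Call $vw\in N$ *saturated at* $v$ if $s_{vw}=t_v$. When both conditions hold, $H(u,v,w)$ is tight for the inequality of Proposition 3.6. Every edge $zv$ with $v\in U$ is additive, and every edge $vo\in N$ is saturated at $v$.

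For an edge $e$, define the integer vector

$$\xi(e)=T+e+r'z+zo-2\,rz,$$

where each edge stands for its unit vector. Put $\xi_i=\xi(\alpha_io)$. The coordinates of $\xi_i$ sum to $n$, and $s\cdot\xi_i-s(T)=a_i$.

**Proposition 3.7** *For each $1\le i\le k$, there is a list $\mathcal H_i$ of 27 tight solutions of the form $H(u,v,w)$, with repetitions allowed, such that every affine function $\psi$ satisfies*

$$\psi(\xi_i)-\psi(\xi_j)-\psi(\xi_{j'})=\sum_{H\in\mathcal H_i}\pm\psi(H).$$

*Proof.* If $uv$ is additive, and $vw,vw'$ are saturated at $v$ with $u\notin\{w,w'\}$, then

$$\xi(vw)-\xi(vw')=H(u,v,w)-H(u,v,w').\tag{13}$$

If $u,v\in U$ and $uv$ is additive, then

$$\xi(uv)-\xi(zu)-\xi(zv)=H(u,v,o)-H(z,v,o)-H(u,z,o).\tag{14}$$

Both identities follow by expansion, and all the solutions in them are tight. In each identity the coefficients on the two sides have the same sum, so we may apply $\psi$ term by term.

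Write $[e]=\psi(\xi(e))$, and write $\approx$ for equality up to the terms $\pm\psi(H)$ of one such identity. We have

$$[\alpha_io]\approx[\alpha_i\beta_i]\approx[\beta_i\gamma_i]\approx[z\beta_i]+[z\gamma_i].$$

The steps use (13) with $(u,v)=(z,\alpha_i)$, then (13) with $(z,\beta_i)$, and then (14). They involve seven solutions. Next,

$$[z\beta_i]+[z\omega_j]\approx[\omega_j\beta_i]\approx[\omega_j\alpha_j]\approx[z\alpha_j]+[z\omega_j]\approx[\alpha_jo]+[z\omega_j].$$

These steps use (14), then (13) with $(z,\omega_j)$, then (14), and then (13) with $(\omega_j,\alpha_j)$. They relate $[z\beta_i]$ to $[\alpha_jo]$ through ten solutions. Ten more relate $[z\gamma_i]$ to $[\alpha_{j'}o]$ in the same way. ∎

**Proposition 3.8** *Let $p\ge4$, let $a_0,\dots,a_k$ be an addition chain with $k\ge1$, and let $n\ge p+4k+1$. There are edges $e_0,\dots,e_k$ and a facet of $P(K_n,p)$ such that every inequality $c\cdot x\le c_0$ defining this facet satisfies*

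$$c_{e_i}=\kappa+\lambda a_i\qquad(0\le i\le k)$$

*for some $\kappa$ and some $\lambda>0$. In particular, if $a_i=2^i$ and $c$ is integral, two coefficients differ by at least $2^k-1$.*

*Proof.* The function $s\cdot x-s(T)$ is a positive combination of functions $\psi=c\cdot x-c_0$ defining facets, plus a multiple of $x(E)-n$. Each of these functions $\psi$ vanishes on all tight solutions.

Since $s\cdot\xi_0-s(T)=1$, one of them has $\lambda=\psi(\xi_0)>0$. Proposition 3.7 gives $\psi(\xi_i)=\lambda a_i$ by induction. Take $e_i=\alpha_io$. Then $\psi(\xi_i)-c_{e_i}$ does not depend on $i$, so $c$ has the stated form. This form is preserved by positive scaling and by adding multiples of $x(E)=n$, which are the only changes possible.

For the last assertion, $\lambda=c_{e_1}-c_{e_0}$ is a positive integer. ∎

Every finite set of positive integers lies in an addition chain whose length is at most twice the total number of binary digits. Thus arbitrary prescribed coefficients occur in facets, already for $p=4$.

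### An upper bound for fixed $p$

A facet may involve quadratically many edges. We show that linearly many of them determine all its coefficients. The search tree in the next proof follows Monien's method of representative families [10].

Let $s,T,N$ be as in Proposition 3.2(i). From now on, all exchanges have order at most $2p-2$. An exchange is *tight* if $s(Y)=s(D)$.

**Proposition 3.9** *There is a set $N_0\subseteq N$ of size at most $c_pn$, where $c_p$ depends only on $p$, with the following property. If $e$ belongs to a tight exchange, then it belongs to a tight exchange $(Y,D)$ with $Y\setminus\{e\}\subseteq N_0$.*

*Proof.* Root $T$ at any vertex. Given $D$, the *top* of a vertex is the first edge of $D$ on its path to the root, if there is one. Exchanges are exactly the pairs given by sequences

$$u_1v_1,\ d_1,\ u_2v_2,\ d_2,\ \dots,\ d_{q-1},\ u_qv_q$$

with $u_iv_i\in N$ and distinct $d_i\in T$, subject to three conditions:

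- $v_i$ and $u_{i+1}$ have top $d_i$, for $1\le i<q$;
- $u_1$ and $v_q$ have no top;
- $q+\operatorname{dist}_T(u_1,v_q)+\sum_{i<q}\operatorname{dist}_T(v_i,u_{i+1})\ge p+1$.

The cycle of an exchange is the sum modulo two of the cycles $T_e+e$, for $e\in Y$. Hence the paths $T_e$ form a subtree with at most $\Delta=2p^2$ edges. This subtree contains $D$, because $Y$ reconnects $T-D$.

For $d\in T$, let $r_d$ be the ancestor $\Delta$ levels above the lower end of $d$, or the root if there is no such ancestor. If $d\in D$, the whole subtree lies at or below $r_d$, within distance $2\Delta$.

*Representatives.* Cut an exchange at $d_j=d$. Its *head* is the sequence $u_1v_1,d_1,\dots,u_jv_j,d$, and the rest is its *tail*. The weight of the head is $\sum_{i\le j}s_{u_iv_i}-\sum_{i<j}s_{d_i}$.

The *record* of the head lists the vertices of the downward paths from $r_d$ to $u_1,v_1,\dots,u_j,v_j$. It has at most $\nu=4p(2\Delta+1)$ entries. The *type* of the head consists of $j$, the lengths of these paths, the position of each $d_i$ on the path to $v_i$, and the sum $\sum_{i<j}\operatorname{dist}_T(v_i,u_{i+1})$. The number of types is bounded in terms of $p$.

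Fix $d$ and a type. We choose boundedly many heads of this type, called *representatives*, so that the following holds:

> For every head $\eta$ of this type and every set $W$ of at most $\nu$ vertices, some representative $\eta'$ is at least as heavy as $\eta$, and every entry of its record that lies in $W$ equals the corresponding entry for $\eta$.

To do so, build a search tree. Each node has a set of prohibited pairs (position, vertex), which is empty at the root. It stores a heaviest head obeying these prohibitions, if one exists. A node of depth less than $\nu^2$ that stores a head has one child for each position. This child also prohibits the stored entry at that position. The stored heads are the representatives.

Given $\eta$ and $W$, start at the root. Whenever the stored head has an entry in $W$ different from that of $\eta$, move to the corresponding child. The head $\eta$ always obeys the prohibitions. Each step prohibits a new pair whose vertex is in $W$, and there are at most $\nu^2$ such pairs. The process therefore ends at a suitable $\eta'$.

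Let $N_0$ consist of the edges of $N$ in all representatives, over all $d$ and all types. Then $|N_0|\le c_pn$.

*Replacing a head.* Take a tight exchange with head $\eta$. Call the paths from $r_d$ to $u_{j+1},v_{j+1},\dots,u_q,v_q$ the *tail paths*, and let $W$ be their vertex set. Replace $\eta$ by the representative $\eta'$ given above, whose elements we mark with primes. We check that the result is an exchange.

If $d_i'$ lies on a tail path, its lower end is in $W$, so $d_i'=d_i$. Every deleted edge of the tail lies on a tail path. Thus the deleted edges remain distinct, and the tops of the tail vertices do not change.

The vertices of $\eta'$ have the required tops with respect to $d_1',\dots,d_j'$, because $\eta'$ is the head of an exchange. Suppose that a deleted edge $d_m$, with $m>j$, lies on the path to a vertex $w'$ of $\eta'$. Then it lies at the same position on the path to the corresponding vertex $w$ of $\eta$. So $w\ne u_1$, and $d_m$ is above the top of $w$. Since the types agree, $d_m$ is also above the required top of $w'$. The tops of the head vertices are therefore correct.

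Finally, a path in the record of $\eta'$ shares no more vertices with a tail path than the corresponding path for $\eta$ does. Hence

$$\operatorname{dist}_T(u_1',v_q)\ge\operatorname{dist}_T(u_1,v_q),\qquad \operatorname{dist}_T(v_j',u_{j+1})\ge\operatorname{dist}_T(v_j,u_{j+1}).$$

The sum of the other distances is unchanged, so the cycle remains long. The value $s(Y)-s(D)$ has not decreased, and by (8) the new exchange is tight.

Now let $e=u_iv_i$. If $i>1$, replace the head ending at $d_{i-1}$. If $i<q$, then reverse the sequence and replace the head ending at $d_i$. The resulting tight exchange contains $e$, and its other edges of $N$ are in $N_0$. ∎

**Proposition 3.10** *For every fixed $p$ and every graph $G$, each facet of $Q$ is defined by an integer inequality with coefficients of size $2^{O(n)}$. Hence $P(G,p)$ has a description with such coefficients.*

*Proof.* By Proposition 3.1, we need only consider a facet $s\cdot x\le s(T)$ with $s,T,N$ as above. By Proposition 3.2(ii), any decomposition of $s$ within $\mathcal C(T,N)$ expresses this facet as a sum of valid inequalities. So $s$ spans an extreme ray of the cone.

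Since $s$ is positive on $T\cup N$, it is determined up to scaling by the constraints (7) and (8) that it satisfies with equality. Each of these has at most $4p$ nonzero coefficients, all equal to $\pm1$. Every $e\in N$ occurs in one of them, since otherwise $s_e$ could vary independently.

For $e\in N\setminus N_0$, either an equality in (7) or Proposition 3.9 expresses $s_e$ as a signed sum of at most $4p$ entries on $T\cup N_0$. Substitute these expressions into all the equalities. We obtain a homogeneous system in at most $(c_p+1)n$ variables with a one-dimensional solution space. Its rows are integral and have $\ell_1$-norm at most $16p^2$.

By Cramer's rule and Hadamard's inequality, a positive multiple of $s$ is integral, with entries at most $4p\,(16p^2)^{(c_p+1)n}$. ∎

## 4 Rounds of Cutting Planes

We begin with the lower bound. As in [7, 11], we construct a sequence of points, each of which protects the next one for a further round.

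Use the construction of Section 3 with $p\ge4$, $a_i=2^i$ and $k=\lfloor(n-p-1)/4\rfloor\ge1$. Let $b_i$ be the average of the 27 solutions in $\mathcal H_i$. For $1\le\ell\le k$, put

$$X_\ell=\frac1{\Omega_\ell}\Bigl(\xi_k+54\sum_{i=0}^{\ell-1}2^i(3/2)^{\ell-1-i}\,b_{k-i}\Bigr),\qquad \Omega_\ell=1+108\bigl(2^\ell-(3/2)^\ell\bigr).$$

The coefficients of this combination sum to one, and $27\cdot2^\ell\le\Omega_\ell\le108\cdot2^\ell$. Since $s\cdot X_\ell-s(T)=2^k/\Omega_\ell>0$, no $X_\ell$ belongs to $P(K_n,p)$.

**Proposition 4.1** *Let $\psi$ be an affine function that is nonpositive on the solutions in the lists $\mathcal H_i$ and takes values in $\frac12\mathbb Z$ at integer points. Suppose that $\psi(X_\ell)>0$. Then $\psi(\xi_k)>2^\ell/3$. If moreover $\ell\ge10$, then $\psi(X_{\ell-9})>\psi(X_\ell)+1$.*

*Proof.* Put $g_i=\psi(\xi_i)$ and $\tau_i=-27\psi(b_i)\ge0$. Proposition 3.7 gives $|g_i-2g_{i-1}|\le\tau_i$. With

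$$m_\ell=\sum_{i=0}^{\ell-1}2^i(3/2)^{\ell-1-i}\,\tau_{k-i},$$

we have $\Omega_\ell\,\psi(X_\ell)=g_k-2m_\ell$. The hypothesis therefore yields

$$|g_k-2^\ell g_{k-\ell}|\le\sum_{i=0}^{\ell-1}2^i\tau_{k-i}\le m_\ell<g_k/2.$$

Thus $g_{k-\ell}$ is positive, and so it is at least $1/2$. It follows that $3g_k/2>2^{\ell-1}$, which is the first assertion.

For the second, $2m_{\ell-9}\le(2/3)^9\cdot2m_\ell<0.03\,g_k$. Consequently,

$$\psi(X_{\ell-9})-\psi(X_\ell)\ge\frac{g_k}{2^\ell}\Bigl(\frac{0.97\cdot512}{108}-\frac1{27}\Bigr)>\frac{3g_k}{2^\ell}>1.\qquad∎$$

**Proposition 4.2** *For $p\ge4$, $n\ge p+5$ and $M\ge1$,*

$$\rho_M(K_n,p)\ge\frac{n-p}{36}-\frac{8+\log_2M}{9}.$$

*In particular, $\rho(K_n,p)\ge\rho_2(K_n,p)\ge(n-p)/36-1$.*

*Proof.* We lift points to the space of $(x,y)$ by an affine map $\Lambda$. For an edge $e=uv$ not incident with $r$, put $y_{ue}=y_{ve}=x_e/2$. For $e=ru$, put

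$$y_{ue}=1-\tfrac12x(\delta(u)\setminus\{e\}),\qquad y_{re}=x_e-y_{ue}.$$

The image of a solution $H(u,v,w)$ is the midpoint of two integer points of $L$, corresponding to the two orientations of its cycle.

For an integer vector $c$, let $c_0$ be its maximum over the integer points of $L$. Then $\psi_c(x)=c\cdot\Lambda(x)-c_0$ satisfies the assumptions on $\psi$ in Proposition 4.1.

The linear part of $\Lambda$ sends each unit vector to a vector of $\ell_1$-norm at most $4$. Also, $\|\xi_k-H\|_1\le10$ for $H\in\mathcal H_k$. Hence

$$\psi_c(\xi_k)\le\psi_c(\xi_k)-\psi_c(H)\le40\|c\|_\infty.$$

Put $\ell_0=\lceil\log_2M\rceil+7$. We may assume that $\ell_0\le k$, since otherwise the claimed bound is nonpositive. As $2^{\ell_0}/3>40M$, Proposition 4.1 gives $\psi_c(X_{\ell_0})\le0$ whenever $\|c\|_\infty\le M$. Thus $\Lambda(X_{\ell_0})\in L_M$.

Suppose now that $\Lambda(X_{\ell-9})\in L_M^{(t)}$, where $10\le\ell\le k$. Let $c$ be any integer vector, and let $\bar c$ be its maximum over $L_M^{(t)}$. If $\psi_c(X_\ell)\le0$, then $c\cdot\Lambda(X_\ell)\le c_0\le\lfloor\bar c\rfloor$. Otherwise, Proposition 4.1 gives

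$$c\cdot\Lambda(X_\ell)<c\cdot\Lambda(X_{\ell-9})-1\le\bar c-1<\lfloor\bar c\rfloor.$$

In both cases the rounded inequality holds. So $\Lambda(X_\ell)\in L_M^{(t+1)}$.

By induction, a point projecting outside $P(K_n,p)$ survives $\lfloor(k-\ell_0)/9\rfloor$ rounds. Therefore $\rho_M\ge(k-\ell_0+1)/9$. Substituting $k\ge(n-p-4)/4$ and $\ell_0\le\log_2M+8$ completes the proof. ∎

For the upper bound, we adapt the induction on faces and the halving of coefficients used in [8]. The equation $x(E)=n$ lets us replace the dimension by $n$, and tameness keeps the cost of each halving constant.

For $J\subseteq E$ with $|J|\le n$, let $R_J^{(t)}$ be the face of $R^{(t)}$ on which $x_e=1$ for all $e\in J$. An inequality has *level at most* $\ell$ if, for every such $J$, it holds on $R_J^{(t)}$ with $t=2(\ell+n-|J|)$. Inequalities valid for $R$ have level zero. A sum of inequalities of level at most $\ell$ has level at most $\ell$.

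**Proposition 4.3** *Let $c$ and $c_0$ be integral. If $c\cdot x\le c_0$ is valid for $P(G,p)$ and $c\cdot x\le c_0+1$ has level at most $\ell$, then $c\cdot x\le c_0$ has level at most $\ell+1$.*

*Proof.* We use downward induction on $|J|$. If $|J|=n$, the face is empty or consists of one solution.

Otherwise, put $t=2(\ell+n-|J|)$. The inequality $c\cdot x\le c_0+1$ holds on $R_J^{(t)}$. Let $\Phi$ be the face on which it is tight. By induction, $c\cdot x\le c_0$ holds on $R_{J+e}^{(t)}$ for every $e\notin J$. So $x_e<1$ throughout $\Phi$ for each such $e$.

Every point of $\Phi'$ would therefore satisfy $x(E)\le|J|<n$. Hence $\Phi'$ is empty. By (6), $c\cdot x<c_0+1$ on $R_J^{(t+1)}$. One more round, again with (6), gives $c\cdot x\le c_0$ on $R_J^{(t+2)}$. ∎

**Proposition 4.4** *For every fixed $p$ and every graph $G$, $\rho(G,p)=O(n)$.*

*Proof.* For an integer $\sigma\ge0$, let $\varphi(\sigma)$ be the largest level of an inequality $s\cdot x\le\mu(s)$, where $s$ is integral and tame and $\|s\|_\infty\le\sigma$. Then $\varphi(0)=0$. We show that, for $\sigma\ge1$,

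$$\varphi(\sigma)\le\varphi(\lfloor\sigma/2\rfloor)+2p-2.\tag{15}$$

Both $\mu$ and the maximum over $Q$ are additive over the components of the support, and the second is never smaller than the first. So the restrictions of a tame vector to these components are tame. We may thus assume that $s$ has connected support, and take $T,N$ as in Proposition 3.2(i).

For $0\le j\le2p-2$, let $\Gamma$ be a component of the graph formed by the edges with $s_e>j$. Let $v^{j,\Gamma}$ equal $s-j$ on $\Gamma$ and zero elsewhere. By (7), $T\cap\Gamma$ is a spanning tree of $\Gamma$. Every exchange of $(T\cap\Gamma,N\cap\Gamma)$ is an exchange of $(T,N)$. Since $|Y|=|D|+1$, it satisfies

$$v^{j,\Gamma}(Y)-v^{j,\Gamma}(D)\le-j.$$

By Proposition 3.2(ii), $v^{j,\Gamma}$ is tame.

First let $j=2p-2$ and write $v=v^{j,\Gamma}$. Exchanges have order at most $j$, so this margin absorbs the rounding errors in $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$. Both vectors therefore belong to $\mathcal C(T\cap\Gamma,N\cap\Gamma)$, and their entries are at most $\lfloor\sigma/2\rfloor$. Their inequalities sum to that of $v$, which consequently has level at most $\varphi(\lfloor\sigma/2\rfloor)$.

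For smaller $j$, add the inequality

$$\sum_{e\in\Gamma}x_e\le|V(\Gamma)|=|T\cap\Gamma|+1$$

to the inequalities of all vectors $v^{j+1,\Gamma'}$ with $\Gamma'\subseteq\Gamma$. The sum is $v^{j,\Gamma}\cdot x\le\mu(v^{j,\Gamma})+1$. By Proposition 4.3, passing from $j+1$ to $j$ costs at most one level. At $j=0$ we obtain (15).

It follows that $\varphi(\sigma)\le(2p-2)(1+\log_2\sigma)$. By Propositions 3.1 and 3.10, every facet inequality of $Q$ has level $O(n)$. Taking $J=\emptyset$ shows that $R^{(t)}=P(G,p)$ for some $t=O(n)$. ∎

## 5 Conclusion and further research

The polyhedral study of [2] can be completed for $p=3$ by the tree inequalities (9). For every fixed $p\ge4$, no family with bounded coefficients describes $P(K_n,p)$ for all $n$. The coefficients needed have size $2^{\Theta(n)}$, and the number of Chvátal–Gomory rounds is $\Theta(n)$. By Proposition 4.2, this remains true after adding all valid inequalities with coefficients of size $2^{o(n)}$.

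The constants in our upper bounds grow quickly with $p$, and we have not determined the rank when $p$ grows with $n$. Our lower bound concerns Chvátal–Gomory cuts, so the corresponding question for split cuts remains open. It would also be useful to separate (9) by a flow algorithm, as [2] does for (5).
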